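# An On-line Partition Theorem with Applications to Fixed-Parameter Learning of Geometric Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known algorithms that exactly learn boolean combinations of halfspaces over $\{0,\ldots,n\}^d$ from equivalence queries run in time polynomial in $\log n$, with an exponent that grows with $d$. We ask whether the exponent can be an absolute constant, and prove that it can. Any boolean combination of $m$ polynomial inequalities of degree $k$ is deterministically learnable with $(2dmk)^{O(d)}\log n$ queries in time $(2dmk)^{O(d^2)}\log^3 n$. The dependence of the number of queries on $n$ is optimal. A second fixed-parameter algorithm learns polytopes with $m$ facets using only $poly(m,d)\log n$ queries.

The main tool is an on-line analogue of polynomial partitioning. It surrounds each point of an arbitrary stream by a connected cell, so that every low-degree surface with a margin on the stream crosses few of the cells.

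## 1 Introduction

Exact learning from equivalence queries [A88], or equivalently on-line learning [L88], is sensitive to the precision of the examples. Even a threshold on $\{0,\ldots,n\}$ requires about $\log n$ queries. For one halfspace over $\{0,\ldots,n\}^d$ the cost of precision stays linear: Maass and Turán [MT94] learn it in polynomial time with $poly(d)\log n$ queries.

Ben-David, Bshouty and Kushilevitz [BBK97] showed how to learn *any* boolean function of $m$ halfspaces, or of $m$ surfaces of constant degree $k$, when $d$ is constant. Their composition theorem raises the query bound of the basic learner to a power, and the resulting exponent of $\log n$ grows with $d$ and $k$. Bshouty [B98] removed their requirement that the basic learner use small space, but the exponent still depends on the VC-dimension.

A different approach uses rational approximations of the sign function [BRS95, KOS04] to rewrite the target as one polynomial inequality. For fixed $d$ this gives polynomial time even when $k$ grows. However, the polynomial it produces has degree $\Omega(\log n)$, so $d$ again appears in the exponent. In the PAC model, functions of a few halfspaces have recently been learned in time subexponential in $d$ [APS26, Two26]. These algorithms work with a sample from a fixed distribution and give no mistake bound.

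We ask whether the dimension belongs in the exponent of $\log n$ at all. That is, *is exact learning of geometric objects fixed-parameter tractable?* To our knowledge this question has not been considered. We answer it in two ways.

- Any function of $m$ surfaces of degree $k$ is learnable with $(2dmk)^{O(d)}\log n$ queries in time $(2dmk)^{O(d^2)}\log^3n$ (Corollary 3). In every fixed dimension the number of queries is thus linear in $\log n$ and polynomial in both $m$ and $k$. The number of arithmetic operations per query does not depend on $n$.
- For halfspaces, the coefficient of $\log n$ in the number of queries can be made polynomial in $m$ and $d$, still in fixed-parameter time (Corollary 5). This follows from an ellipsoid method for non-convex constraints, which applies to general classes with few real parameters (Theorem 4).

Time polynomial in $m$ and $d$ together is ruled out under cryptographic assumptions [KS09].

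Several ingredients have earlier sources. Polynomial partitioning of a given point set is due to Guth and Katz [GK15] and was made algorithmic in [AMS13]. Our update is a form of the rescaling of Forster [F02] and of Dunagan and Vempala [DV08], applied to monomials of high degree. Determinant potentials for rank-one updates are familiar from [CCG05]. The new step is to compare the determinant on all polynomials with the determinant on the *multiples of the unknown surface*. In high degree these multiples fill almost the whole space, and this limits how often the surface can cross a cell.

**Organization:** Section 2 contains definitions and basic facts. The partition theorem is proved in Section 3 and applied to learning in Section 4. Section 5 gives the ellipsoid method, and Section 6 treats noisy labels. A lower bound appears in Appendix A.

## 2 Preliminaries

### 2.1 The Learning Model

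Unless stated otherwise, the domain is the grid $X=\{0,\ldots,n\}^d$ with $n\ge2$. The learner proposes a hypothesis $h$, given as a program. It is either told that $h$ equals the target on $X$, or given a point where they differ. Our time bounds also cover the evaluation of each hypothesis at a point, so they hold for on-line prediction as well. Constants in $O(\cdot)$ are absolute unless we say that $d$ is fixed, and $\log$ is to base 2.

### 2.2 Polynomials and Algebraic Surfaces

Let $F_r$ be the space of real polynomials of degree at most $r$ in $x_1,\ldots,x_d$. Its dimension is $D_r=\binom{r+d}{d}$. For $K\le R$,

$$\frac{D_{R-K}}{D_R}=\prod_{i=1}^d\Big(1-\frac K{R+i}\Big)\ge1-\frac{dK}R. \tag{1}$$

Put $x_0=1$ and $\nu(x)=x_0^2+\cdots+x_d^2$. For $\alpha=(\alpha_0,\ldots,\alpha_d)$ with sum $r$, let $e_\alpha=\sqrt{r!/(\alpha_0!\cdots\alpha_d!)}\,x^\alpha$. The *standard* (Bombieri) inner product on $F_r$ makes the $e_\alpha$ orthonormal, and we write $\|\cdot\|_r$ for its norm. We have

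$$\sum_\alpha e_\alpha(x)^2=\nu(x)^r,\qquad \|PQ\|_{r+s}\le\|P\|_r\|Q\|_s. \tag{2}$$

The identity is the multinomial theorem. The inequality holds because the standard norm is the Euclidean norm of the symmetric coefficient tensor, and symmetrization is an orthogonal projection.

A nonzero polynomial $P$ of degree $K$ has *margin* $\gamma\in(0,1]$ on a set $Z$ if
$$|P(z)|\ge\gamma\,\|P\|_K\,\nu(z)^{K/2}\qquad\text{for all } z\in Z.$$
By (2), a product of polynomials with margins $\gamma_i$ has margin $\prod\gamma_i$.

Suppose $P$ has no zero on $X$. A function on $X$ is *bounded by* $P$ if it is constant on the grid points of each connected component of $\{P\ne0\}$.

**Claim 1** *Let $g$ be the indicator on $X$ of a real polynomial inequality of degree at most $k$, where $k\geq 1$. Then $g$ is also the indicator of $P\ge0$ for some $P\in F_k$ that has no zero on $X$ and has integer coefficients of absolute value at most $D_k!\,n^{kD_k}$. This $P$ has margin $\gamma$ on $X$ with $\log(1/\gamma)=O(kD_k\log(dn))$.*

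**Proof:** Require $P(x)\ge1$ where $g(x)=1$ and $P(x)\le-1$ elsewhere on $X$. Shifting and scaling the given polynomial shows that this linear system is feasible. Hence it has a solution obtained by setting some unknowns to zero and solving a nonsingular square subsystem with equality. The entries of the system are at most $n^k$, so Cramer's rule and clearing the denominator give the bound on the coefficients. The margin follows from $|P(x)|\ge1$, $\nu(x)\le1+dn^2$ and $D_k\le(d+1)^k$. □

We use three published results. In all of them $\delta\ge2$.

**(F1)** [W68] The complement of the zero sets of $s\ge d$ polynomials of degree at most $\delta$ in $\mathbb R^d$ has at most $(c\delta s/d)^d$ connected components, for an absolute constant $c$.

**(F2)** [GJ95, HW87] Consider a family of sets indexed by $p$ real parameters, in which membership of each element is one polynomial inequality of degree at most $\delta$ in the parameters. Its VC-dimension is $O(p\log\delta)$. Consequently, $O(p\log\delta)$ independent samples from a distribution hit, with positive probability, all sets of the family that have measure at least $1/20$.

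**(F3)** [BPR96; BPR06, Chapters 13 and 16] Let $A$ be an integer polynomial of degree at most $\delta$ in $d$ variables, and let all input numbers have at most $\tau$ bits.

- (a) One can decide whether two rational points lie in the same component of $\{A>0\}$ with $\delta^{O(d^2)}$ arithmetic operations on integers of $\delta^{O(d^2)}\tau$ bits.
- (b) One can compute rational points meeting every component of $\{A\ne0\}$ in time $\delta^{O(d)}\tau^{O(1)}$.

### 2.3 Cells

Fix $R\ge2$ and an *arbitrary* inner product on $F_R$, with norm $\|\cdot\|$. For $y\in\mathbb R^d$ let $\kappa_y\in F_R$ represent evaluation at $y$, that is, $\langle Q,\kappa_y\rangle=Q(y)$ for all $Q$. It is nonzero because $F_R$ contains the constants. Let $v(y)$ be the vector of monomials and let $S$ be the inverse of their Gram matrix. Then
$$\kappa(y,z):=\langle\kappa_y,\kappa_z\rangle=v(y)^TSv(z).$$

Let $\mathrm{dist}(y,z)$ be the sine of the angle between $\kappa_y$ and $\kappa_z$. It equals the operator norm of the difference of the projections onto the two lines, so it satisfies the triangle inequality. The *cell* $U(z)$ is the connected component containing $z$ of the set

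$$\{y:\mathrm{dist}(y,z)<1/6\}=\{y:\ 36\,\kappa(y,z)^2-35\,\kappa(y,y)\kappa(z,z)>0\}. \tag{3}$$

The polynomial in (3) has degree at most $2R$ in $y$, so membership in a cell can be tested by (F3a).

Whatever the inner product, a greedy cover by cells is short.

**Claim 2** *If $z_j\notin U(z_i)$ for all $1\le i<j\le t$, then $t\le L:=(c_0R\log R)^d$, where $c_0$ is an absolute constant.*

**Proof:** Draw $Q\in F_R$ from the standard Gaussian distribution of the given inner product. The probability that $Q(y)Q(z)<0$ is the angle between $\kappa_y$ and $\kappa_z$ divided by $\pi$. This exceeds $1/20$ when $\mathrm{dist}(y,z)\ge1/6$.

Apply (F2) to the sets $\{Q:Q(y)Q(z)<0\}$, with parameters $(y,z)\in\mathbb R^{2d}$. We get $s=O(d\log R)$ polynomials such that every pair at distance at least $1/6$ receives opposite signs from one of them. We may take $s\ge d$, and almost surely none of the polynomials vanishes at any $z_i$.

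Let $V$ be a component of the complement of their zero sets. Any two points of $V$ are at distance less than $1/6$, so $z_i\in V$ implies $V\subseteq U(z_i)$. Thus the $z_i$ lie in different components, and (F1) gives the bound. □

Write $\Pi_W$ for the orthogonal projection onto a subspace $W$ of $F_R$.

**Claim 3** *If $W$ consists of multiples of $P$ and $P(y)=0$, then $\|\Pi_W\kappa_z\|\le\mathrm{dist}(y,z)\,\|\kappa_z\|$ for every $z$.*

**Proof:** Every member of $W$ vanishes at $y$, so $W$ is orthogonal to $\kappa_y$. The component of $\kappa_z$ orthogonal to $\kappa_y$ has length $\mathrm{dist}(y,z)\|\kappa_z\|$. □

## 3 The Partition Theorem

We now let the inner product change. To *insert* a point $z$, choose the integral power of two $u$ for which $1\le u\,\kappa(z,z)<2$, and replace the squared norm $\|Q\|^2$ by
$$\|Q\|^2+u\,Q(z)^2 .$$
This operation uses no labels and no information about any surface. We say that $P$ *crosses* a cell if it has a zero in the cell.

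**Theorem 1** *Start with the standard inner product on $F_R$ and insert arbitrary points $z_1,\ldots,z_T\in\mathbb R^d$. Let $U_t$ be the cell of $z_t$ just before its insertion. Then every polynomial $P$ of degree at most $K\le R$ with margin $\gamma$ on $\{z_1,\ldots,z_T\}$ crosses $U_t$ for at most*
$$\frac{2dK}{R}\,T+4D_R\ln\frac1\gamma$$
*values of $t$.*

**Proof:** The idea is to follow two determinants, that of the inner product on $F_R$ and that of its restriction to the multiples of $P$. Each insertion increases the first by a constant factor. If the cell is crossed, the second barely moves. We will show that the second cannot fall far behind the first, so crossings must be rare.

We may assume that $\deg P=K$ and $\|P\|_K=1$. Let $u_t$ be the weight given to $z_t$. For $r\le R$ define a quadratic form on $F_r$ by
$$N_r(Q)=\|Q\|_r^2+\sum_{t=1}^Tu_t\,\nu(z_t)^{R-r}Q(z_t)^2 .$$
In particular $N_R$ is the final squared norm. Let $\Delta_r$ be the natural logarithm of the determinant of $N_r$, in a basis that is orthonormal for the standard inner product. Let $\Gamma$ be the same quantity for the restriction of $N_R$ to $W=P\cdot F_{R-K}$. Finally, let $C$ be the number of indices $t$ for which $U_t$ is crossed.

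The first claim records the effect of the insertions.

**Claim 4** *$0\le\Delta_R\le T\ln3$ and $\Delta_R-\Gamma\ge0.6\,C$.*

**Proof:** Both logarithms are zero before any insertion. Consider the insertion of $z$, and put $a=u\|\kappa_z\|^2\in[1,2)$. By the determinant formula for a rank-one update, the determinant on $F_R$ is multiplied by $1+a$.

On $W$, evaluation at $z$ is represented by $\Pi_W\kappa_z$. So the determinant on $W$ is multiplied by $1+u\|\Pi_W\kappa_z\|^2\le1+a$. If $P$ crosses $U(z)$, then by Claim 3 this factor is at most $1+a/36$. In that case the difference of the logarithms grows by at least
$$\ln\frac{1+a}{1+a/36}\ge\ln\frac{72}{37}>0.6. \qquad □$$

The next claim says that lowering the degree cannot lower the average logarithm of an eigenvalue.

**Claim 5** *For $1\le r\le R$ we have $\Delta_{r-1}/D_{r-1}\ge\Delta_r/D_r$.*

**Proof:** All inner products and adjoints in this proof are standard. For $i=0,\ldots,d$ let $M_i:F_{r-1}\to F_r$ be multiplication by $x_i$. Then $M_ie_\alpha=\sqrt{(\alpha_i+1)/r}\;e_{\alpha'}$, where $\alpha'$ is $\alpha$ with its $i$-th entry increased by one. Therefore
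$$\sum_iM_iM_i^*=I,\qquad\sum_iM_i^*M_i=\rho I,\qquad\text{where }\rho=\frac{r+d}r=\frac{D_r}{D_{r-1}} .$$
The second identity and $\sum_ix_i^2=\nu(x)$ give, for $Q\in F_{r-1}$,

$$\sum_iN_r(M_iQ)=\rho\|Q\|_{r-1}^2+\sum_tu_t\,\nu(z_t)^{R-r+1}Q(z_t)^2\le\rho\,N_{r-1}(Q). \tag{4}$$

Take orthonormal eigenbases $(Q_j)$ of $N_{r-1}$ and $(Q'_l)$ of $N_r$, with eigenvalues $\mu_j$ and $\lambda_l$. Define
$$w_{jl}=\rho^{-1}\sum_i\langle M_iQ_j,Q'_l\rangle^2 .$$
The two identities give $\sum_lw_{jl}=1$ and $\sum_jw_{jl}=1/\rho$. Inequality (4) for $Q=Q_j$ reads $\mu_j\ge\sum_lw_{jl}\lambda_l$. By concavity of the logarithm,
$$\Delta_{r-1}=\sum_j\ln\mu_j\ge\sum_{j,l}w_{jl}\ln\lambda_l=\Delta_r/\rho. \qquad □$$

The last claim is the only place where the margin is used.

**Claim 6** *$\Gamma\ge\Delta_{R-K}-2D_R\ln(1/\gamma)$.*

**Proof:** Let $Q\in F_{R-K}$ be nonzero. We have $P(z_t)^2\ge\gamma^2\nu(z_t)^K$, and $\|PQ\|_R\le\|Q\|_{R-K}$ by (2). Hence
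$$\frac{N_R(PQ)}{\|PQ\|_R^2}\ \ge\ 1+\gamma^2\,\frac{\sum_tu_t\,\nu(z_t)^KQ(z_t)^2}{\|Q\|_{R-K}^2}\ \ge\ \gamma^2\,\frac{N_{R-K}(Q)}{\|Q\|_{R-K}^2}.$$
The map $Q\mapsto PQ$ is a linear bijection from $F_{R-K}$ onto $W$. By the Courant–Fischer theorem, the $j$-th eigenvalue of $N_R$ on $W$ is at least $\gamma^2$ times the $j$-th eigenvalue of $N_{R-K}$. Summing the logarithms of these $D_{R-K}\le D_R$ eigenvalues proves the claim. □

Combining Claims 4, 5 and 6 with (1), we obtain
$$0.6\,C\le\Big(1-\frac{D_{R-K}}{D_R}\Big)\Delta_R+2D_R\ln\frac1\gamma\le\frac{dK}R\,T\ln3+2D_R\ln\frac1\gamma .$$
Dividing by $0.6$ proves the theorem. □

**Remark:** For fixed $d$, a Guth–Katz partition of degree $R$ has $O(R^d)$ cells, and the cells crossed by a surface of degree $K$ contain an $O(K/R)$ fraction of the points. Theorem 1 gives the same fraction, up to an additive term, without seeing the points in advance. It also leaves no exceptional points on a partitioning surface.

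## 4 Fixed-Parameter Learning of Geometric Objects

We first learn an arbitrary labeling of the regions into which one surface divides the space. Combinations of several surfaces are a special case.

The algorithm covers its counterexamples by cells and gives each cell the label of its center. A mistake inside a cell proves that the unknown surface crosses that cell. We then insert the center and start a new cover. In this way *every* inserted cell is crossed, which by Theorem 1 cannot continue for long.

Given $d$ and a bound $K\geq 1$ on the degree, set $R=4dK$ and proceed as follows.

1. Start with the standard inner product on $F_R$.
2. Let $Z$ be an empty list of labeled points.
3. Define $h(x)$ to be the label of the first $z\in Z$ with $x\in U(z)$. If there is no such $z$, let $h(x)=0$.
4. Ask $EQ(h)$. Halt if the answer is YES, and otherwise let $x$ be the counterexample.
5. If $x$ lies in no cell $U(z)$ with $z\in Z$, append $x$ and its correct label to $Z$ and go to 3.
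6. Otherwise, insert the first $z\in Z$ with $x\in U(z)$ and go to 2.

**Theorem 2** *Let the target be bounded by a polynomial of degree at most $K$ with margin $\gamma$ on $X$. The algorithm learns it with at most*
$$(L+1)\big(8D_R\ln(1/\gamma)+1\big)=(2dK)^{O(d)}\log(2/\gamma)$$
*queries. For fixed $d$ this is $O(K^{2d}\log^d(2K)\log(2/\gamma))$. Producing or evaluating a hypothesis takes $(2dK)^{O(d^2)}$ arithmetic operations on integers of $(2dK)^{O(d^2)}\log(n/\gamma)$ bits.*

**Proof:** Let $P$ be the bounding polynomial. In step 6 the points $x$ and $z$ lie in the connected set $U(z)$ and have different labels. Hence $P$ crosses $U(z)$. After $T$ insertions, Theorem 1 therefore gives $T\le T/2+4D_R\ln(1/\gamma)$, so
$$T\le8D_R\ln(1/\gamma).$$
While the inner product is unchanged, step 5 is executed at most $L$ times, by Claim 2. The query bounds follow, since $D_R\le(e(4K+1))^d\le(14K)^d$.

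It remains to bound the size of the numbers. The algorithm stores $Z$ and the Gram matrix of the monomials. This matrix is initially diagonal, with entries $\alpha_0!\cdots\alpha_d!/R!$, and an insertion adds $u\,v(z)v(z)^T$ to it.

Initially $\kappa(y,y)=\nu(y)^R$ for all $y$, by (2). Since $uQ(z)^2\le u\kappa(z,z)\|Q\|^2$, an insertion multiplies every squared norm by a factor in $[1,3]$. As $\kappa(y,y)=\max_Q Q(y)^2/\|Q\|^2$, we always have $3^{-T}\le\kappa(y,y)\le\nu(y)^R$. So every weight is a power of two whose exponent has absolute value $O(T+R\log(dn))$.

The entries of the Gram matrix thus have $O(T+R\log(Rn))$ bits over a common denominator. Its inverse and the polynomials (3) have coefficients of $(2dK)^{O(d)}\log(n/\gamma)$ bits and are computed with $(2dK)^{O(d)}$ operations. Evaluating $h$ takes at most $L$ applications of (F3a). □

**Corollary 3** *Let $g_1,\ldots,g_m$ be defined by real polynomial inequalities of degree at most $k$, and let $f$ be any boolean function. Then $f(g_1,\ldots,g_m)$ is deterministically learnable over $\{0,\ldots,n\}^d$ with $(2dmk)^{O(d)}\log n$ equivalence queries in time $(2dmk)^{O(d^2)}\log^3n$. The learner need not know $f$, $m$ or $k$.*

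**Proof:** Represent each $g_i$ by a polynomial as in Claim 1, and let $P$ be their product. Each factor has constant sign on each component of $\{P\ne0\}$, so the target is bounded by $P$. The degree of $P$ is at most $mk$, and its margin satisfies $\log(1/\gamma)=O(mk(k+1)^d\log(dn))$. Apply Theorem 2 with quadratic-time arithmetic.

If $m$ and $k$ are unknown, try $m=k=1,2,4,\ldots$ and abandon each run when it exceeds its query bound. □

## 5 Learning with Polynomially Many Queries

The coefficient of $\log n$ in Corollary 3 is exponential in $d$. For surfaces of high degree this is necessary (Appendix A). When the class has few parameters it can be avoided, by placing the cells in the space of concepts.

Call a class $\{c_\theta:\theta\in\mathbb R^p\}$, over any domain, *$(p,K)$-parameterized* if for each point $x$ there is a nonzero integer polynomial $G_x(\theta)$ of degree at most $K$ such that $\theta\mapsto c_\theta(x)$ is constant on each component of $\{G_x\ne0\}$. We assume that $G_x$, and $c_\theta(x)$ for rational $\theta$, can be computed in time $(2Kp)^{O(p)}$ times a fixed polynomial in the input length.

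The target has *height* $H\ge2$ if it equals $c_\theta$ for all $\theta$ in some cube $\theta^*+[0,1]^p\subseteq[-H,H]^p$. We call this the *target cube*.

**Theorem 4** *A target of height $H$ in a $(p,K)$-parameterized class is deterministically learnable with*
$$O\big(Kp^3\log^2(2Kp)\log(KpH)\big)$$
*equivalence queries. If points have length at most $\ell$, the time is $(2Kp)^{O(p^2)}(\ell+\log H)^{O(1)}$.*

**Proof:** We use Section 2 with $p$ variables in place of $d$. Put $D=D_R$ and $J=\lfloor\log L\rfloor+1=O(p\log R)$. Choose $R=O(Kp^2\log(2Kp))$ so that $R\ge6pJK$.

The algorithm maintains a positive definite integer matrix $S$, and uses the inner product whose Gram matrix is $S^{-1}$. In each phase it refutes a small set of candidates that represents all parameters. It follows that the target cube is close to a known surface, and we rescale the multiples of that surface. The candidates are supplied by the following claim.

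**Claim 7** *If the entries of $S$ have $\tau$ bits, then in time $R^{O(p^2)}\tau^{O(1)}$ one can find a set $\Theta$ of at most $L$ rational points with the following property. Every $\theta$ in a dense subset of $\mathbb R^p$ lies in a connected set that meets $\Theta$ and has diameter at most $1/2$ under* dist.

**Proof:** By Gram–Schmidt and rational scaling, compute an orthogonal basis $Q_1,\ldots,Q_D$ of $F_R$ with rational coefficients and $1\le\|Q_i\|\le2$. Let $A$ be the product of the nonzero polynomials
$$12D\,Q_i-jQ_l\qquad(i\ne l,\ j\in\mathbb Z,\ |j|\le12D).$$
Its degree is $R^{O(p)}$.

Let $V$ be a component of $\{A\ne0\}$. On $V$ no $Q_i$ vanishes, the index $l$ that maximizes $|Q_l|$ is constant, and each ratio $Q_i/Q_l$ stays in an interval of length $1/(12D)$. Now $\kappa_\theta=\sum_iQ_i(\theta)Q_i/\|Q_i\|^2$. So the vectors $\kappa_\theta/Q_l(\theta)$, for $\theta\in V$, have length at least $1/2$ and differ from each other by at most $1/12$. Hence $V$ has diameter at most $1/6$.

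Use (F3b) to obtain rational points meeting every such $V$. Scan them, and add a point to $\Theta$ unless it lies in the cell of a point already added. By Claim 2, $|\Theta|\le L$. Every $V$ meets $U(z)$ for some $z\in\Theta$. The set $V\cup U(z)$ is then connected and has diameter at most $1/6+1/3$. □

Here is the algorithm.

1. Set $S\leftarrow2D\cdot I$.
2. Compute $\Theta$ as in Claim 7.
3. While $\Theta\ne\emptyset$, ask an equivalence query on the majority vote of $c_z$, $z\in\Theta$. Halt on YES. Otherwise delete from $\Theta$ every $z$ for which $c_z$ errs on the counterexample.
4. Let $G$ be the product of the $G_x$ over the counterexamples of this phase, and let $W=G\cdot F_{R-JK}$. Let the columns of $B$ be the coefficient vectors of a basis of $W$, and put $S_W=B(B^TS^{-1}B)^{-1}B^T$.
5. Round the entries of $S+4S_W$ to the nearest integers, symmetrically, and add $D\cdot I$. Make the result the new $S$ and go to 2.

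Each counterexample in step 3 deletes at least half of $\Theta$, so a phase has at most $J$ queries. Thus $\deg G\le JK$ and $W\subseteq F_R$. By (1), $\dim W\ge5D/6$.

The matrix $S^{-1/2}S_WS^{-1/2}$ is an orthogonal projection of rank $\dim W$, and $v(\theta)^TS_Wv(\theta)=\|\Pi_W\kappa_\theta\|^2$. The rounding error has operator norm at most $D/2$. By induction $S\succeq2D\cdot I$, and the new matrix $S'$ satisfies

$$S+4S_W\ \preceq\ S'\ \preceq\ 2S+4S_W\ \preceq\ 6S. \tag{5}$$

**Claim 8** *A complete phase multiplies $(\det S)^{1/D}$ by at least $5^{5/6}>3.8$. For every $\theta$ in the target cube, it multiplies $\kappa(\theta,\theta)$ by at most $3$.*

**Proof:** The first assertion follows from (5) and $\det(S+4S_W)=5^{\dim W}\det S$.

For the second, by continuity we may assume that $\theta$ is in the dense set of Claim 7. Let $Y$ be the connected set given there, and let $z\in Y$ be one of the candidates. Some counterexample $x$ deleted $z$, so $c_z(x)\ne c_\theta(x)$. Hence $G_x$, and therefore $G$, has a zero in $Y$. Claim 3 gives $v(\theta)^TS_Wv(\theta)\le\frac14\kappa(\theta,\theta)$, and (5) gives the assertion. □

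We now show that these two rates of growth are incompatible in the long run. After $t$ phases, let $\beta$ be the maximum of $\kappa(\theta,\theta)$ on the target cube. Claim 8 gives
$$(\det S)^{1/D}\ge2D\cdot3.8^t,\qquad\beta\le3^t\cdot2D^2H^{2R}.$$
Write $S=\sum_{i=1}^Dq_iq_i^T$. Each polynomial $Q(\theta)=q_i^Tv(\theta)$ has absolute value at most $\sqrt\beta$ on the cube. Newton's interpolation formula states that
$$Q(\theta)=\sum_{a_1+\cdots+a_p\le R}(\partial^aQ)(\theta^*)\prod_{j=1}^p\binom{R(\theta_j-\theta_j^*)}{a_j},$$
where $\partial^a$ denotes iterated forward differences with step $1/R$. These differences use only values on the cube, so each has absolute value at most $2^R\sqrt\beta$. The absolute values of the coefficients of each product sum to at most $(R(H+2))^R$.

Consequently each $q_i$ has Euclidean length at most $\Lambda\sqrt\beta$, where $\Lambda=D(2R(H+2))^R$. Therefore
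$$(\det S)^{1/D}\le\frac{\mathrm{tr}\,S}D\le\Lambda^2\beta .$$
It follows that $(3.8/3)^t\le\Lambda^2DH^{2R}$. Since $\log D\le R+p$, we get $t=O(R\log(RH))$.

The number of queries is at most $(t+1)J$, which is the stated bound. By (5), the entries of $S$ have $O(t+\log D)$ bits. The time bound now follows from Claim 7. □

**Corollary 5** *Let $g_1,\ldots,g_m$ be unknown halfspaces over $\{0,\ldots,n\}^d$, and let $\tilde O$ hide powers of $\log(2md)$.*

*(a) If $f$ is known and computable in polynomial time, then $f(g_1,\ldots,g_m)$ is learnable with $\tilde O(m^4d^4)\log n$ queries in time $(2md)^{O(m^2d^2)}(\log n)^{O(1)}$. This includes polytopes with $m$ facets.*

*(b) If $f$ is unknown and $m$ is given, then $O((m+1)^{d+1})+\tilde O(m^4d^4)\log n$ queries suffice. The time is $(\log n)^{O(1)}$ multiplied by a function of $m$ and $d$.*

**Proof:** (a) Let $\theta$ consist of the $m$ coefficient vectors $\theta_i\in\mathbb R^{d+1}$, and take $G_x(\theta)=\prod_i\theta_i\cdot(1,x)$. Then $p=m(d+1)$ and $K=m$.

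Multiply the integer coefficients given by Claim 1 by $dn+2$. Changing each coefficient by at most 1 now changes a value on the grid by at most $dn+1$, and so changes no sign. The target therefore has height $H$ with $\log H=O(d\log(dn))$, and Theorem 4 applies.

(b) At most $s=(m+1)^d$ patterns of $(g_1,\ldots,g_m)$ occur, so we may assume that $f$ has at most $s$ ones. There are at most $2^{(m+1)s}$ such functions. Run a copy of (a) for each, and query their weighted majority [LW94]. Pass a counterexample only to the copies that err on it, and halve their weights.

Each counterexample reduces the total weight by at least a quarter. The weight of the correct copy is halved at most $q$ times, where $q$ is the bound in (a). Hence there are $O((m+1)s+q)$ queries. This also bounds the number of phases of every copy, and so, by (5), the size of its numbers. □

## 6 Extensions

The algorithm of Section 4 only compares labels for equality. Theorem 2 therefore holds for any set of labels, provided each counterexample comes with its label.

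Since insertion does not use labels at all, Theorem 1 also gives a learner for arbitrarily corrupted boolean labels.

**Theorem 6** *Given $d$, $K$ and $0<\epsilon<1$, there is a randomized on-line algorithm with the following guarantee. Fix any sequence of $T$ labeled grid points. Suppose that some function, bounded by a polynomial of degree at most $K$ with margin $\gamma$ on $X$, disagrees with $E$ of the labels. Then the expected number of mistakes is at most*
$$E+\epsilon T+(2dK/\epsilon)^{O(d)}\log(2/\gamma).$$
*Each round takes time $(2dK/\epsilon)^{O(d^2)}(T+\log n)^{O(1)}$.*

**Proof:** Take $R=\lceil4dK/\epsilon\rceil$ and divide the sequence into blocks of length $b=\lceil c_1L/\epsilon^2\rceil$. Within a block the inner product is fixed. Each point is assigned to the first cell of the block that contains it, and opens its own cell if there is none. By Claim 2, at most $L$ cells are opened.

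In each cell, predict with an algorithm for the two constant experts 0 and 1 whose expected regret after $s$ rounds is $O(\sqrt s)$ [CL06]. The total regret in a block is $O(\sqrt{Lb})$, which is at most $\epsilon b/2$ for a large enough constant $c_1$. After each complete block, choose one of its points uniformly at random and insert the center of the cell to which it was assigned.

Given the past, the probability that the inserted cell is crossed equals the fraction of the block's points that were assigned to crossed cells. Theorem 1 holds for every outcome of the random choices. So the expected number of such points, over all complete blocks, is at most
$$b\Big(\frac{2dK}R\cdot\frac Tb+4D_R\ln\frac1\gamma\Big)\le\frac{\epsilon T}2+4bD_R\ln\frac1\gamma .$$
On an uncrossed cell the given function is constant, so the best experts of these cells make at most $E$ mistakes in total. An incomplete last block adds at most $b$ mistakes. Adding these terms and the regrets gives the bound. The size of the numbers is bounded as in Theorem 2. □

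## A A Lower Bound on the Number of Queries

The following standard binary-search argument shows that Corollary 3 needs both the factor $\log n$ and an exponent of order $d$, even when $m=1$. We do not determine the best constant in that exponent.

**Theorem 7** *Let $s=\lfloor k/d\rfloor$ and suppose $1\le s\le n$. Every deterministic algorithm that learns one polynomial inequality of degree at most $k$ over $\{0,\ldots,n\}^d$ needs at least $s^d\lfloor\log(n/s)\rfloor$ equivalence queries, regardless of its running time.*

**Proof:** Put $b=\lfloor n/s\rfloor$. For $a\in\{0,\ldots,s-1\}^{d-1}$, let $\ell_a(x_1,\ldots,x_{d-1})$ be the Lagrange polynomial that equals 1 at $a$ and 0 on the rest of this set. For each $a$ and each $0\le j<s$, choose $r_{a,j}\in\{jb+\frac12,\ldots,jb+b-\frac12\}$. The polynomial
$$P(x)=\sum_a\ell_a(x_1,\ldots,x_{d-1})\prod_{j=0}^{s-1}(x_d-r_{a,j})$$
has degree at most $(d-1)(s-1)+s\le k$.

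On the points $(a,y)$ with $jb\le y<(j+1)b$, the sign of $P$ is that of $(-1)^{s-1-j}(y-r_{a,j})$. The class therefore contains $s^d$ independent threshold problems, each with $b$ possible answers. An adversary treats them one after another. In each, it takes as counterexample a point that splits the remaining thresholds evenly, labeled opposite to the hypothesis. This forces $\lfloor\log b\rfloor=\lfloor\log(n/s)\rfloor$ counterexamples per problem. □
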